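# Boosting decision products and trees without enumerating them

Claude

*Autonomous unpublished manuscript*

**Abstract.** A booster that uses products of $N$ out of $d$ decision stumps has $d^N$ base classifiers to choose from. Standard methods need about $d^N/\rho^2$ operations to learn a vote of margin $\rho$. We give a randomized booster for binary labels that works for every distribution admitting such a vote. For known $\rho\ge d^{-(N-1)/4}$, it reaches test error $\varepsilon$ with probability $9/10$ in

$$\tilde O\Big(\varepsilon^{-1}\,d\,\big(d^{N-1}/\rho^{2}\big)^{\omega/3}\Big)$$

expected arithmetic operations, where $\omega$ is a matrix multiplication exponent and $\omega/3<0.791$ is attainable. It uses $\tilde O((d^{N-1}/\rho^2)^{1/3}/\varepsilon)$ examples. A variant needs no margin assumption. It agnostically learns depth-$N$ decision trees and $N$-juntas on $d$ binary features, under any distribution, in time $d^{1+\omega(N-1)/3}\,\mathrm{poly}(2^N,1/\varepsilon,\log d)$, and outputs a vote of products. To our knowledge, exponents $cN$ with $c<1$ have been published for these problems only under restrictions on the distribution. The method also applies to two- and three-rectangle Haar features.

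## 1. AdaBoost and the cost of its base learner

Let $D_n=\{(\mathbf x_i,y_i)\}_{i=1}^n$ be a sample with labels in $\{\pm1\}$. The *edge* of a base classifier $h$ under weights $\mathbf w$ is

$$\gamma(h)=\sum_{i=1}^n w_i\,y_i\,h(\mathbf x_i).$$

AdaBoost (Freund & Schapire, 1997) starts from uniform weights. In iteration $t$ it receives a classifier of edge $\gamma^{(t)}$ and adds it to the vote $f$ with coefficient $\frac12\ln\frac{1+\gamma^{(t)}}{1-\gamma^{(t)}}$, which may be negative. It then sets $w_i\propto e^{-y_if(\mathbf x_i)}$. Whichever classifiers it receives, its training error is at most

$$\prod_t\sqrt{1-(\gamma^{(t)})^2}\;\le\;\exp\Big(-\tfrac12\sum_t(\gamma^{(t)})^2\Big).\tag{1}$$

A *decision stump* outputs $+1$ if one feature is at least a threshold, and $-1$ otherwise. Fix a pool $\varphi_1,\dots,\varphi_d$ of stumps that includes the constant $+1$. A *decision product* is a classifier $\varphi_{j_1}\cdots\varphi_{j_N}$. Exhaustive search for the best product examines $d^N$ tuples in every iteration.

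## 2. Accelerating the training: motivation and related work

Busa-Fekete & Kégl (2010) split the base classifiers into subsets and let an adversarial bandit decide which subset to search. Their iteration bound is polynomial in the number of subsets. They observe that trees and products would need exponentially many subsets, and they handle this case heuristically. They also ask what can be done for structured families such as Haar features. We address both questions for worst-case data, measuring the time needed to reach a given *test* error.

**Saving on the examples.** FilterBoost (Bradley & Schapire, 2008) subsamples the examples. This does not shorten the list of base classifiers.

**Saving on the base classifiers.** Random selection was proposed in LazyBoost (Escudero et al., 2000) and analyzed for gradient boosting by Lu & Mazumder (2020). Salehi et al. (2018) study bandit selection of coordinates. With $M$ base classifiers and margin $\rho$, the game solver of Grigoriadis & Khachiyan (1995) takes $\tilde O((n+M)/\rho^2)$ operations. Its successors, such as Carmon et al. (2024), are also at least linear in $M$.

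**Fast matrix multiplication.** Under the uniform distribution, Mossel et al. (2004) learn $N$-juntas with exponent about $0.7N$. Valiant (2015) obtains about $0.6N$, and about $\omega N/3$ for noisy juntas and noisy parities.

The underlying correlation search, improved by Karppa et al. (2018), raises correlations to a power in order to separate outliers from a background. One could use it as a base learner that accepts any product above the background level, though we have not seen this in print. That route needs fewer examples than ours, and it can give a slightly smaller power of $d$ when $N$ and $\rho$ are constants. However, it degrades an edge $\rho$ to $\rho^C$, with $C$ unbounded as the exponent approaches $\omega N/3$. It also pays for a matrix product in each of about $\rho^{-2C}$ iterations.

**This paper.** For constant test error and $\rho\ge d^{-(N-1)/4}$, we replace

$$d\cdot\frac{d^{N-1}}{\rho^2}\qquad\text{by}\qquad d\cdot\Big(\frac{d^{N-1}}{\rho^2}\Big)^{\omega/3}.$$

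This improves the dependence on both $d$ and $\rho$ for every $N\ge2$. The price is a larger sample and a larger vote. The argument has three parts.

1. Every iteration boosts one randomly drawn classifier. By (1), the mean squared edge over *all* classifiers is then small in a typical iteration, whatever the distribution.
2. Whenever the mean squared edge is small, all classifiers of large edge can be listed without enumeration. No gap or independence assumption is needed.
3. The lists serve as feedback for a bandit. Cheap coarse lists are made often and expensive fine lists rarely. Up to logarithms, all of them together cost as much as one fine list.

**Borrowed tools.** Boosting was combined with Fourier search by Jackson (1997), who uses membership queries. Kalai, Mansour & Verbin (2008) used boosting to learn unrestricted parities agnostically under any distribution.

Doubling priorities follows Clarkson (1995), and importance-weighted feedback follows Auer et al. (2002). Searching prefixes by their squared mass is due to Goldreich & Levin (1989) and Kushilevitz & Mansour (1993). We use the sketch of Charikar et al. (2004), computed by convolution as in Pagh (2013) and Pham & Pagh (2013), with standard digit-by-digit decoding. Grouping rows by output size before hashing is familiar from sparse matrix multiplication (Abboud et al., 2024). Our agnostic variant follows the potential method of Kalai & Kanade (2009) and the threshold rounding of Kalai, Klivans, Mansour & Servedio (2008).

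## 3. The formal setup

We count real arithmetic operations, elementary functions and random draws at unit cost. Let $\omega\in[2,3)$ be any constant such that $k\times k$ matrices can be multiplied in $O(k^\omega)$ operations. One may take $\omega=2.372$ (Vassilevska Williams et al., 2024). The notation $\tilde O$ hides factors polynomial in $N$ and in the logarithms of the parameters.

The base classifiers, or *arms*, are $\pm1$-valued functions

$$h_{c,\mathbf j},\qquad c\in[L],\quad \mathbf j\in[d]^N,$$

where $d\ge2$ and repetitions are allowed. There are $M=Ld^N$ arms. Each can be evaluated on a stored example in time $\tilde O(1)$. The time to read and store the examples is accounted for in Section 7.

**Definition.** The class is *$\Gamma$-factorizable* if, given $c$ and $\mathbf x$, one can draw random vectors $a_1,\dots,a_N\in\{\pm1\}^d$ in time $\tilde O(d)$ such that

$$h_{c,\mathbf j}(\mathbf x)=\Gamma\cdot\mathbb E\prod_{k=1}^Na_k(j_k)\qquad\text{for every }\mathbf j.$$

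Here $\Gamma\ge1$. We assume factorizability throughout. Decision products have $L=\Gamma=1$, with $a_k(j)=\varphi_j(\mathbf x)$.

An *update rule* maintains a vote $f$ and nonnegative weights with $\sum_iw_i\le1$. Given an arm, it updates both in time $\tilde O(n)$, and it may halt. It has *budget* $V\ge1$ if $\sum_t(\gamma^{(t)})^2\le V$ for every sequence of supplied arms.

The algorithm has an accuracy parameter $\theta\in(0,\frac12]$ and an integer parameter $m$. Put

$$\Lambda=12\Big(2+\ln\frac M\theta\Big),\qquad \delta=\frac{\theta}{2\Lambda},\qquad T=\lceil Vm\rceil,$$

and require

$$m\ge 64\Lambda\Gamma^2/\theta^2.\tag{2}$$

The *scales* are the numbers $s\in\{\theta,2\theta,4\theta,\dots\}$ that are at most $1$. For each scale put

$$p_s=\frac{\Lambda s}{\theta T},\qquad m_s=\big\lceil m(\theta/s)^{2/3}\big\rceil .$$

By (2), $\sum_sp_s\le2\Lambda/(\theta T)<1$.

```
ScanBoost(D_n, Update, θ, m)
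  u_h ← 1 for every arm h                      ▷ priorities, stored implicitly
  for t ← 1 to T
      draw h(t), choosing h with probability 1/(2M) + u_h/(2 Σ u)
      choose at most one scale, taking s with probability p_s
      if a scale s was chosen
          for each h in Scan(w(t), s, m_s)     ▷ arms of large edge
              u_h ← 2 u_h
      Update(h(t)), and leave the loop if it halts
  return f
```

Only priorities greater than $1$ are stored, in a balanced search tree with partial sums of $u_h-1$. Drawing an arm or changing a priority takes time $\tilde O(1)$.

## 4. The adversarial bandit and its feedback

The feedback is supplied by the following lemma, proved in Section 6.

**Lemma 1.** *Let $\mathbf w\ge0$ have sum at most $1$, and let $\nu=\frac1M\sum_h\gamma(h)^2$. Let $s\in(0,1]$, and let $m'\ge32\Gamma^2\ln(4M/\delta)/s^2$ be an integer. There is a procedure* Scan$(\mathbf w,s,m')$ *that returns a set of arms. With probability at least $1-\delta$, the set contains every arm with $|\gamma(h)|\ge2s$ and no arm with $|\gamma(h)|<s/4$. The expected time is*

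$$\tilde O\Big(n+Ld\,m'^{\,\omega}+\frac{M}{s^2}\Big(\nu+\frac{\Gamma^2}{m'}\Big)m'^{\,\omega-2}\Big).$$

Write $\gamma_t(h)$ for the edge of $h$ at the start of iteration $t$, and set it to zero after a halt. The next theorem plays the role of a weak-regret bound: no fixed arm keeps a large edge.

**Theorem 1.** *For every sample, every update rule of budget $V$ and every $m$ satisfying (2),*

$$\mathbb E\,\frac1T\sum_{t=1}^T|\gamma_t(h)|\le3\theta\qquad\text{for every arm }h.\tag{3}$$

*The expected time of ScanBoost is $\tilde O(nT+C(m,\theta))$, where*

$$C(m,\theta)=Ld\,m^\omega+\frac{M\Gamma^2}{\theta^2m^{3-\omega}}.$$

*Proof.* We have $\ln(4M/\delta)=\ln(M/\theta)+\ln(8\Lambda)\le2\Lambda$. Also $m_s\ge m(\theta/s)^2\ge64\Lambda\Gamma^2/s^2$. So Lemma 1 applies to every scan.

Let $U_t$ be the total priority at the start of iteration $t$, and let $\pi_t$ be the normalized priorities. Put

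$$\nu_t=\frac1M\sum_h\gamma_t(h)^2,\qquad \mu_t=\sum_h\pi_t(h)\gamma_t(h)^2.$$

Given the past, the drawn arm has expected squared edge $(\nu_t+\mu_t)/2$. The budget therefore gives

$$\mathbb E\sum_t\nu_t\le2V,\qquad \mathbb E\sum_t\mu_t\le2V.\tag{4}$$

*The total priority grows slowly.* A scan that returns the set $A$ increases $\ln U_t$ by $\ln(1+\pi_t(A))\le\pi_t(A)$. If the scan is correct and has scale $s$, Markov's inequality gives $\pi_t(A)\le16\mu_t/s^2$. The expected number of incorrect scans is at most $\delta T\sum_sp_s\le1$. Since $\sum_s1/s\le2/\theta$, (4) and (2) give

$$\mathbb E\ln U_{T+1}\le\ln M+1+2V\sum_s\frac{16p_s}{s^2}\le\ln M+1+\frac{64\Lambda V}{\theta^2T}\le\ln M+2\le\frac\Lambda{12}.$$

If $h$ is listed $k_h$ times, then $2^{k_h}\le U_{T+1}$. Hence $\mathbb Ek_h\le\Lambda/(12\ln2)\le\Lambda/8$.

*An arm of large edge is listed often.* Suppose that $|\gamma_t(h)|\ge2\theta$. The largest scale $s\le|\gamma_t(h)|/2$ exceeds $|\gamma_t(h)|/4$. Given the past, $h$ is thus listed with probability at least

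$$p_s(1-\delta)\ge\frac{\Lambda|\gamma_t(h)|}{8\theta T}.$$

These iterations contribute at most $(8\theta T/\Lambda)\,\mathbb Ek_h\le\theta T$ to $\mathbb E\sum_t|\gamma_t(h)|$. The other iterations contribute at most $2\theta T$. This proves (3).

*Time.* The updates, together with the terms $n$ in Lemma 1, cost $\tilde O(nT)$. Doubling a priority is charged to the scan that listed the arm.

Fix a scale $s=x\theta$. The expected number of scans at this scale is at most $\Lambda x$. By (4), the expected sum of $\nu_t$ over these scans is at most

$$2Vp_s\le 2\Lambda x/m\le2\Lambda x\,\Gamma^2/m_s.$$

Since $mx^{-2/3}\le m_s\le2mx^{-2/3}$, their remaining expected cost is

$$\tilde O\Big(x\Big[Ld\,m_s^\omega+\frac{M\Gamma^2}{x^2\theta^2m_s^{3-\omega}}\Big]\Big)=\tilde O\big(x^{1-2\omega/3}\,C(m,\theta)\big).$$

The exponent $1-2\omega/3$ is negative, so the sum over $x=1,2,4,\dots$ is $\tilde O(C(m,\theta))$. ∎

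We call

$$m=\Big\lceil\max\Big\{\big(d^{N-1}\Gamma^2/\theta^2\big)^{1/3},\ 64\Lambda\Gamma^2/\theta^2\Big\}\Big\rceil\tag{5}$$

the *balanced choice*. It gives $C(m,\theta)\le2Ld\,m^\omega$.

## 5. Convergence of ScanBoost

The *norm* of a vote $\sum_h\alpha_hh$ is $\sum_h|\alpha_h|$. A distribution has *margin* $\rho$ if some vote $f^*$ of norm at most $1$ satisfies $yf^*(\mathbf x)\ge\rho$ almost surely. On a finite sample, the minimax theorem makes this equivalent to weak learnability: under every probability weighting, some arm has $|\gamma(h)|\ge\rho$.

Thresholded votes of $T$ arms produce at most $\Pi(n)=M^T(n+1)^{T+1}$ labelings of $n$ points. We use two standard Vapnik–Chervonenkis bounds for this class.

* With probability at least $19/20$, every consistent member has error at most $\frac2n\log_2(40\,\Pi(2n))$.
* The expected largest difference between training and test error is $O(\sqrt{\ln\Pi(n)/n})$.

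### 5.1 The weakly learnable case

Use AdaBoost as the update rule, and halt once $\sum_t(\gamma^{(t)})^2>2\ln n$. If a supplied arm has edge $\pm1$, halt and return that arm or its negation. The budget is $V=2\ln n+1$. By (1), the training error is zero at a halt.

**Theorem 2.** *Suppose that the distribution has margin $\rho$ over a $\Gamma$-factorizable class. Let $\theta=\rho/60$, and let $m$ satisfy (2). With $n=\tilde O(m/\varepsilon)$ examples, ScanBoost with the AdaBoost rule has zero training error and test error at most $\varepsilon$ with probability at least $9/10$. Its vote has $\tilde O(m)$ terms, and its expected time is*

$$\tilde O\big(C(m,\theta)+m^2/\varepsilon\big).$$

*Proof.* Write $f^*=\sum_h\alpha_hh$. In every iteration that is executed,

$$\sum_h|\alpha_h|\,|\gamma_t(h)|\ge\sum_iw_i^{(t)}y_if^*(\mathbf x_i)\ge\rho .$$

Average over $t$ and apply (3). The probability that the rule never halts is at most $3\theta/\rho=1/20$. Since $\ln\Pi(2n)=\tilde O(m)$, the first generalization bound is at most $\varepsilon$ for a suitable $n=\tilde O(m/\varepsilon)$. Finally, $nT=\tilde O(m^2/\varepsilon)$. ∎

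### 5.2 Arbitrary labels

For $\varepsilon\in(0,\frac12]$, define the smoothed hinge loss and its empirical mean by

$$\psi(z)=\int_z^\infty\min\{1,(1-v)_+/\varepsilon\}\,dv,\qquad \Phi(f)=\frac1n\sum_i\psi(y_if(\mathbf x_i)).$$

The function $\psi$ is convex and nonnegative, its derivative is $1/\varepsilon$-Lipschitz, and

$$(1-z)_+-\varepsilon/2\le\psi(z)\le(1-z)_+.\tag{6}$$

The *hinge rule* starts from $f=0$ and uses the weights $w_i=-\psi'(y_if(\mathbf x_i))/n$. Given $h$, it replaces $f$ by $f+\varepsilon\gamma(h)h$. It then multiplies $f$ by the number in $[0,1]$ that minimizes $\Phi$. This is a convex piecewise quadratic problem with at most $2n$ breakpoints, so it takes time $O(n\log n)$. The stored coefficients can be rescaled once, at the end.

The rule never halts. After the last iteration, we output $\operatorname{sign}(f-b)$, where $b$ minimizes the training error.

**Theorem 3.** *Consider any distribution and a $\Gamma$-factorizable class. Let $B\ge1$ and $\theta=\varepsilon/B$, and let $m$ satisfy (2). With $n=\tilde O(m/\varepsilon^3)$ examples, ScanBoost with the hinge rule has expected test error at most*

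$$\tfrac12\min_{f^*\text{ of norm}\le B}\mathbb E\,\big(1-yf^*(\mathbf x)\big)_+\;+\;2\varepsilon .$$

*Its expected time is $\tilde O(C(m,\theta)+m^2/\varepsilon^4)$.*

*Proof.* By smoothness, an update decreases $\Phi$ by at least $\varepsilon\gamma(h)^2/2$. Since $\Phi(0)\le1$, the budget is $V=2/\varepsilon$.

At the start of each iteration, $c\mapsto\Phi(cf)$ is minimized over $[0,1]$ at $c=1$. Its derivative there is nonpositive, which means that $\sum_iw_iy_if(\mathbf x_i)\ge0$. Fix $f^*=\sum_h\alpha_hh$ of norm at most $B$. Convexity gives

$$\Phi(f)-\Phi(f^*)\le\sum_iw_iy_i\big(f^*(\mathbf x_i)-f(\mathbf x_i)\big)\le\sum_h|\alpha_h|\,|\gamma_t(h)|.$$

As $\Phi$ never increases, (3) shows that the final vote satisfies $\mathbb E\,\Phi(f)\le\mathbb E\,\Phi(f^*)+3\varepsilon$.

For $b$ uniform on $[-1,1]$, the classifier $\operatorname{sign}(f-b)$ errs on $(\mathbf x,y)$ with probability at most $\frac12(1-yf(\mathbf x))_+$. By (6), the best threshold therefore has expected training error at most

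$$\tfrac12\,\mathbb E(1-yf^*(\mathbf x))_++7\varepsilon/4.$$

The second generalization bound adds at most $\varepsilon/4$ for a suitable $n=\tilde O(T/\varepsilon^2)=\tilde O(m/\varepsilon^3)$. The time follows from Theorem 1. ∎

## 6. Partitioning the base classifier set

It remains to prove Lemma 1. We view an arm as a sequence of $N$ decisions and partition the arms by their first few decisions. The partition depends on the current weights, and is finer where more squared edge is concentrated.

**Lemma 2.** *Given vectors $a_{ik}\in\mathbb R^d$ for $i\in[m]$ and $k\in[N]$, define*

$$z(\mathbf j)=\sum_{i=1}^m\prod_{k=1}^Na_{ik}(j_k).$$

*Let $s>0$, $\eta\in(0,1)$ and $Q=s^{-2}\sum_{\mathbf j}z(\mathbf j)^2$. In time $\tilde O((d+Q/m^2)\,m^\omega)$, one can compute a set of tuples that, with probability at least $1-\eta$, contains every $\mathbf j$ with $|z(\mathbf j)|\ge s$ and none with $|z(\mathbf j)|<s/2$.*

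*Proof.* Split a tuple into a prefix $p$ of length $l$ and a suffix $q$. Define vectors in $\mathbb R^m$ by

$$r_p(i)=\prod_{k\le l}a_{ik}(p_k),\qquad v_q(i)=\prod_{k>l}a_{ik}(q_k),$$

so that $z(p,q)=\langle r_p,v_q\rangle$. The *mass* of $p$ is

$$e(p)=s^{-2}\sum_qz(p,q)^2=s^{-2}\,r_p^\top G_l\,r_p,\qquad G_l(i,i')=\prod_{k>l}\langle a_{ik},a_{i'k}\rangle .$$

All the matrices $G_l$ can be computed in time $O(Ndm^2)$. Given their vectors $r_p$, the masses of $g$ prefixes of equal length can be computed exactly in time $O(\lceil g/m\rceil m^\omega)$.

*Step 1: the partition.* Call $p$ *heavy* if its length is less than $N$ and $e(p)>md$. Starting from the empty prefix, expand every heavy prefix into its $d$ children, one level at a time. The vector $r_p$ of a child is obtained from its parent's in time $O(m)$.

The masses of all prefixes of a given length sum to $Q$. So each level has at most $Q/(md)$ heavy prefixes, and these have at most $Q/m$ children. The expansion generates at most $1+NQ/m$ prefixes and takes time $\tilde O((1+Q/m^2)m^\omega)$.

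The unexpanded prefixes, or *leaves*, partition $[d]^N$. For a leaf of length $N$, the value $|z|$ is known exactly, and we output the leaf if $|z|\ge s$. Every other leaf has mass at most $md$. Its *width* $b(p)$ is the smallest number in $\{m,2m,4m,\dots\}$ that is at least $e(p)$. Then $b(p)\le m+2e(p)$, and

$$b(p)\le2md,\qquad \sum_pb(p)\le m+(N+2)Q.\tag{7}$$

Group these leaves by length and width. There are $O(N\log d)$ groups.

*Step 2: sketching a group.* Consider a group of $g$ leaves of length $l$ and width $b$. Put $\lambda=N\lceil\log_2d\rceil+1$, and let $R$ be the least power of two that is at least $128\lambda b$. For each $k>l$, draw independent uniformly random functions

$$\chi_k:[d]\to\mathbb F_2^{\log_2R},\qquad \sigma_k:[d]\to\{\pm1\}.$$

Set $\chi(q)=\sum_k\chi_k(q_k)$ and $\sigma(q)=\prod_k\sigma_k(q_k)$. The *sketch* is the $g\times R$ matrix

$$Y(p,\tau)=\sum_{q:\,\chi(q)=\tau}\sigma(q)z(p,q)=\sum_{i=1}^m r_p(i)\,Z(i,\tau),\qquad Z(i,\tau)=\sum_{q:\,\chi(q)=\tau}\sigma(q)v_q(i).$$

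Row $i$ of $Z$ is the convolution, over $\mathbb F_2^{\log_2R}$, of the $N-l$ vectors

$$\tau\mapsto\sum_{j:\,\chi_k(j)=\tau}\sigma_k(j)\,a_{ik}(j).$$

The Walsh–Hadamard transform therefore computes $Z$ in time $\tilde O(m(d+R))=\tilde O(dm^2)$. Multiplying in $m\times m$ blocks then gives $Y$ in time

$$O\big(\lceil g/m\rceil\,\lceil R/m\rceil\,m^\omega\big)=\tilde O\big((gb/m^2+d)\,m^\omega\big).$$

By (7), one sketch of every group costs $\tilde O((d+Q/m^2)m^\omega)$ in total.

*Step 3: accuracy.* For distinct suffixes $q,q'$, we have $\Pr[\chi(q)=\chi(q')]=1/R$ and $\mathbb E\,\sigma(q)\sigma(q')=0$. Hence, for fixed $(p,q)$,

$$\mathbb E\big(\sigma(q)Y(p,\chi(q))-z(p,q)\big)^2=\frac1R\sum_{q'\ne q}z(p,q')^2\le\frac{s^2}{128\lambda}.$$

Chebyshev's inequality gives

$$\Pr\big[\,|\sigma(q)Y(p,\chi(q))-z(p,q)|>s/4\,\big]\le\frac1{8\lambda}.\tag{8}$$

*Step 4: proposing tuples.* Encode $[d]$ with $\lceil\log_2d\rceil$ binary digits. For each position $k>l$ and each digit, compute a companion sketch. It uses the same random functions, except that $\sigma_k(j)$ is negated when that digit of $j$ is $1$. Each companion also satisfies (8), with its own signs.

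Every cell $(p,\tau)$ proposes one suffix. A digit of this suffix is $1$ exactly when the corresponding companion and $Y$ have opposite signs in the cell. Invalid encodings are discarded.

Suppose that $|z(p,q)|\ge s$. With probability at least $7/8$, the error at $(p,q)$ is at most $s/4$ in $Y$ and in all its companions. In that event, the cell $(p,\chi(q))$ proposes $q$. After $O(\log(d^N/\eta))$ independent repetitions, all such tuples have been proposed with probability at least $1-\eta/2$.

*Step 5: filtering.* Compute $O(\log(d^N/\eta))$ further sketches, and estimate $z(p,q)$ by the median of the values $\sigma(q)Y(p,\chi(q))$. By (8), a Chernoff bound and a union bound, all these estimates are within $s/4$ with probability at least $1-\eta/2$. Keep the proposals whose estimate has absolute value at least $3s/4$, and remove duplicates.

By (7), there are $\tilde O(m+Q)$ proposals, and each is handled in time $\tilde O(1)$. This is within the stated bound because $\omega\ge2$. ∎

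*Proof of Lemma 1.* For each $c\in[L]$, form $m'$ independent terms as follows. With probability $w_i$, take example $i$, draw its factorization, and use the term

$$\mathbf j\mapsto\frac{\Gamma y_i}{m'}\prod_ka_k(j_k).$$

With the remaining probability $1-\sum_iw_i$, use the zero term. The sum $z_c$ of these terms has the form required by Lemma 2.

The entry $z_c(\mathbf j)$ has mean $\gamma(h_{c,\mathbf j})$ and variance at most $\Gamma^2/m'$. By Hoeffding's inequality, it deviates from its mean by more than $s/4$ with probability at most $2e^{-m's^2/(32\Gamma^2)}\le\delta/(2M)$.

Apply Lemma 2 to each $z_c$ with $\eta=\delta/(2L)$. Correctness follows by a union bound. The time follows from

$$\mathbb E\sum_{c,\mathbf j}z_c(\mathbf j)^2\le M\big(\nu+\Gamma^2/m'\big).\qquad∎$$

## 7. Products, trees and Haar features

In this section, $m$ is the balanced choice (5), and running times include reading the examples.

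**Corollary 1 (products).** *Suppose that the distribution has margin $\rho$ over products of $N$ stumps from a pool of size $d$, and put*

$$m_0=(d^{N-1}/\rho^2)^{1/3}+\rho^{-2}.$$

*Given $\rho$, test error $\varepsilon$ is reached with probability at least $9/10$ from $\tilde O(m_0/\varepsilon)$ examples, in expected time*

$$\tilde O\big(d\,m_0^\omega+m_0(m_0+d)/\varepsilon\big).$$

*Proof.* Apply Theorem 2 with $L=\Gamma=1$, and add the cost $nd$ of evaluating the pool on the sample. ∎

The first term of $m_0$ dominates when $\rho\ge d^{-(N-1)/4}$. This gives the bound in the abstract.

**Corollary 2 (trees and juntas).** *For every distribution and every pool of $d$ stumps, one can learn a thresholded vote of products whose expected error exceeds that of the best depth-$N$ tree over the pool by at most $\varepsilon$. The expected time is*

$$d^{\,1+\omega(N-1)/3}\cdot\mathrm{poly}(2^N,1/\varepsilon,\log d).$$

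*This includes $N$-juntas, that is, arbitrary Boolean functions of $N$ members of the pool.*

*Proof.* The indicator of a leaf is a product of at most $N$ factors $(1\pm\varphi_j)/2$, so it is a vote of norm at most $1$. A tree is therefore a vote of norm at most $2^N$. It is $\pm1$-valued, so half its hinge loss equals its error. Apply Theorem 3 with $B=2^N$ and accuracy $\varepsilon/2$. ∎

We next allow arbitrary thresholds. An $r\times r$ image window has $\Theta(r^4)$ two- and three-rectangle Haar features (Viola & Jones, 2004).

**Corollary 3 (real thresholds and Haar features).** *The error guarantee of Theorem 3 holds, with $3\varepsilon$ in place of $2\varepsilon$, against every vote of norm at most $B$ over either of the following classes.*

*(a) Products of $N$ stumps with arbitrary thresholds on $d_0$ real features. The expected time is $\tilde O(d^{1+\omega(N-1)/3})\cdot\mathrm{poly}(B/\varepsilon)$, where $d=1+d_0\lceil NB/\varepsilon\rceil$.*

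*(b) Stumps with arbitrary thresholds on two- and three-rectangle Haar features. The expected time is $\tilde O(r^{3+\omega/3})\cdot\mathrm{poly}(B/\varepsilon)$.*

*Proof.* Draw $q$ extra examples, called *pivots*. Fix a comparator vote. In each of its stumps, raise the threshold $b$ to the smallest value at least $b$ that the feature takes on a pivot. If there is no such value, replace the stump by the constant $-1$.

The stump changes on a fresh point only if, among the $q+1$ points, the fresh one is the unique point with the smallest value at least $b$. By exchangeability, this has probability at most $1/(q+1)$. Take $q=\lceil NB/\varepsilon\rceil$ in (a) and $q=\lceil B/\varepsilon\rceil$ in (b). The expected hinge loss of the comparator then grows by at most $2\varepsilon$. Part (a) follows from Theorem 3.

For (b), we show that the stumps with pivot thresholds are factorizable. After a possible transposition, the rectangles of a feature share their top and bottom sides. Fix their horizontal layout, for which there are $O(r^2)$ choices. The feature then equals $J(\mathbf x,j_1)-J(\mathbf x,j_2)$, where $J(\mathbf x,j)$ is the corresponding signed sum over the first $j$ rows. The integral image gives $J$ in constant time. We allow all pairs $j_1,j_2\in\{0,\dots,r\}$, which also supplies the constant stump.

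Let $c$ specify the orientation, the layout and a pivot $\mathbf x'$. Then $L=O(r^2q)$, $d=r+1$ and $N=2$. The stump equals $+1$ exactly when $v(j_1)\ge v(j_2)$, where $v(j)=J(\mathbf x,j)-J(\mathbf x',j)$.

Let $\operatorname{rk}(j)$ be the number of distinct values of $v$ below $v(j)$. Put $A=2\operatorname{rk}(j_1)+1$ and $A'=2\operatorname{rk}(j_2)$. Write both numbers with $\Gamma=\lceil\log_2 (2d)\rceil$ binary digits, most significant first, coding $0$ as $-1$. The stump equals

$$\operatorname{sign}(A-A')=\sum_{i=1}^{\Gamma}\mathbb I\{A_{<i}=A'_{<i}\}\,\frac{A_i-A'_i}{2}.$$

Draw $i$ uniformly, and draw independent uniform signs $\xi$ indexed by the strings of length $i-1$. Toss one fair coin, common to all $j_1,j_2$, and accordingly let $(a_1(j_1),a_2(j_2))$ be

$$\big(\xi(A_{<i})A_i,\ \xi(A'_{<i})\big)\qquad\text{or}\qquad\big(\xi(A_{<i}),\ -\xi(A'_{<i})A'_i\big).$$

The expected product is the stump divided by $\Gamma$, and the draw takes time $\tilde O(d)$. Theorem 3 now applies with $m=\tilde O(r^{1/3})\,\mathrm{poly}(B/\varepsilon)$. The cost $O((n+q)r^2)$ of the integral images is within the stated bound. ∎

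Finally, a coefficient of $N$ smaller than $\omega/3$ in the exponent of Corollary 1 would improve on Valiant's bound for noisy sparse parities. This is so even though Corollary 1 concerns separable data.

**Proposition 1.** *Fix $N$, $\rho\in(0,\frac12)$ and $c\ge1$. Suppose that every distribution of margin $\rho$ over products of $N$ out of $d$ binary features can be learned to error $1/10$, with probability $9/10$, in time $O(d^c)$. Suppose also that the output can be evaluated in time $O(d^c)$. Then a parity of $N$ out of $d$ uniform bits, with labels flipped independently at rate $\frac12-\rho$, can be identified in time $\tilde O(d^{c+1})$ with probability at least $4/5$, for all large $d$.*

*Proof.* Draw a uniform label $y$. By rejection, draw $k=\lceil2(c+1)\rho^{-2}\ln d\rceil$ independent parity examples with label $y$, and concatenate them. Each of the $k$ copies of the parity agrees with $y$ independently with probability $\frac12+\rho$. Their average thus has margin at least $\rho$, except with probability $e^{-k\rho^2/2}\le d^{-c-1}$.

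The learner uses $O((kd)^c)$ examples. Its input is therefore within total variation $o(1)$ of a sample from a distribution of margin $\rho$. With probability $9/10-o(1)$, its output has error at most $1/10+o(1)$.

Now resample bit $j$ in all $k$ copies. If $j$ is irrelevant, the distribution is unchanged. If $j$ is relevant, the features become independent of $y$, and every classifier has error $1/2$. Testing the output on $O(\log d)$ examples for each $j$ identifies the parity with probability $1-o(1)$. ∎

## 8. Concluding remarks

* The parameter $m$ trades data for time. The smallest admissible value keeps the usual sample size $\tilde O(1/(\varepsilon\rho^2))$ and vote size $\tilde O(1/\rho^2)$. For products and constant $\varepsilon$, Theorem 2 then gives time $\tilde O(d^N/\rho^{2\omega-4}+d/\rho^{2\omega})$.
* The saving requires subcubic matrix multiplication. Strassen's algorithm already gives $\omega/3<0.936$. We have run no experiments and make no claim about practical speed.
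* Our bound exceeds $(d^N/\rho^2)^{\omega/3}$ by the factor $d^{1-\omega/3}$, which comes from the range of widths in Lemma 2. We do not know whether it can be removed.
* Multi-class votes and the four-rectangle Haar feature are not covered.
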